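\documentclass[a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}

\title{A short proof that the NSN feedback minimizes the epidemic peak in the SIR model under a budget constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Molina and Rapaport determined the lowest epidemic peak that can be achieved in the SIR model when the transmission rate is multiplied by $1-u(t)$, with $u$ measurable, valued in $[0,1]$ and subject to an $L^1$ budget. Starting above the immunity threshold, it is optimal to wait, to hold the prevalence constant until the threshold is reached, and then to stop. We prove their theorem in full from one identity, obtained by differentiating the first integral of the uncontrolled model along a controlled solution. This identity gives both the lower bound on the peak and the cost of the strategy that attains it. Its equality case also shows that the optimal control is unique when the budget does not exceed what is needed to prevent any rise of the prevalence.\\

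\noindent{\bf Key-words.} Optimal control, maximum cost, SIR model, first integral.
\end{abstract}

\section{Introduction}

In the SIR model of Kermack and McKendrick \cite{KM}, non-pharmaceutical interventions are usually represented by a factor $1-u(t)$ on the transmission rate, and the strain on hospitals by the peak of the infected population. Morris et al.~\cite{Morris} minimized this peak for one intervention of given duration, and Sontag \cite{Sontag} gave an explicit formula for the minimal peak under a given number of complete lockdowns. Molina and Rapaport \cite{MR} allowed all measurable controls with values in $[0,1]$ and $\int_0^{+\infty}u\,dt\leq Q$. For an epidemic that starts above the immunity threshold, they proved that a ``null-singular-null'' (NSN) feedback is optimal, and that the minimal peak is
\[
\max\left(I_0,\frac{I_h}{1+\gamma Q}\right),
\]
where $I_0$ is the initial prevalence, $I_h$ the peak without intervention and $\gamma$ the recovery rate. Their proof first computes the cost of the NSN strategy by a change of variable. It then locates a hypothetical better trajectory in the phase plane, closes a curve with an auxiliary arc, and reaches a contradiction by Green's Theorem. They extended this method to a class of planar systems in \cite{MR2}. The same strategy had been found by Miclo, Spiro and Weibull \cite{Miclo} for the dual problem, in which the cost is minimized under a ceiling on the prevalence; their proof minimizes over a space of measures. Avram, Freddi and Goreac \cite{AFG} treated a finite horizon version of the dual problem with Pontryagin's Principle (see \cite{FG} for the infinite horizon), and Goreac and Rapaport \cite{GR} studied the duality between the two problems.

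Here we prove the theorem of \cite{MR} without comparing trajectories, and without Green's Theorem, necessary conditions or an existence theorem for optimal controls. We show that every integrable control satisfies
\[
I_h=I(t_h)+\gamma\int_0^{t_h}u(t)I(t)\,dt,
\]
where $t_h$ is the time at which the immunity threshold is reached. The right-hand side is at most $1+\gamma Q$ times the peak, and nothing is lost in this estimate if the whole budget is spent before $t_h$, while $I$ is at its peak, and $I$ is still there at $t_h$. This is what the NSN feedback does. The two ingredients of the identity are known. The derivative of the first integral along controlled solutions appears in the work of Bliman, Duprez, Privat and Vauchelet \cite{BDPV} on the final size of the epidemic (its sign also underlies the normal vector computation in \cite{MR}). The finiteness of $t_h$ was shown for piecewise continuous controls by Britton and Leskel\"a \cite[Proposition 3]{BL}, extending a lemma of \cite{FIL}, and we borrow their lower bound on $I$. Our contribution is the observation, which we have not seen elsewhere, that these two facts settle the peak problem. Both are proved below, so that no result of the cited works is used.

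Section \ref{secDef} states the problem. In Section \ref{secNSN}, we establish the identity and describe the NSN solution. Section \ref{secOpt} deduces the theorem, and then treats uniqueness and the dual problem. Section \ref{secDisc} applies the identity to mistimed interventions.

\section{Definitions and problem statement}
\label{secDef}

Let $\beta>0$ and $\gamma>0$ be the transmission and recovery rates. A {\em control} is a measurable function $u:[0,+\infty)\to[0,1]$, and we write $\|u\|_1:=\int_0^{+\infty}u(t)\,dt$. The susceptible and infected proportions obey
\begin{equation}
\label{model}
\left\{\begin{array}{l}
\dot S=-\beta(1-u)SI\\
\dot I=\beta(1-u)SI-\gamma I
\end{array}\right.
\end{equation}
from an initial condition $S_0>0$, $I_0>0$ with $S_0+I_0\leq 1$. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere. As each equation is linear in its own variable, $S$ and $I$ stay positive. Moreover $S$ and $S+I$ are non-increasing, so the solution is bounded and defined for all $t\geq0$.

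Given a budget $Q\geq0$, a control is {\em admissible} when $\|u\|_1\leq Q$. The problem is
\begin{equation}
\label{pb}
\inf_{\|u\|_1\leq Q}M(u),\qquad\mbox{where } M(u):=\sup_{t\geq0}I(t).
\end{equation}

\section{The NSN feedback}
\label{secNSN}

We keep the notation of \cite{MR}, and call $S_h:=\gamma/\beta$ the {\em immunity threshold}. Once $S\leq S_h$, the function $I$ is non-increasing for every control. In particular, problem \eqref{pb} is trivial when $S_0\leq S_h$, and we exclude this case from now on.

\begin{assum}
\label{assum}
$S_0>S_h$.
\end{assum}

Since $S_0<1$, this contains the other assumption of \cite{MR}, namely ${\cal R}_0:=\beta/\gamma>1$. Set
\[
I_h:=I_0+S_0-S_h-S_h\log\left(\frac{S_0}{S_h}\right).
\]

\begin{lem}
\label{lem}
For any control with $\|u\|_1<+\infty$, there is a first time $t_h<+\infty$ at which $S=S_h$, and
\begin{equation}
\label{identity}
I_h=I(t_h)+\gamma\int_0^{t_h}u(t)I(t)\,dt.
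\end{equation}
\end{lem}

\begin{proof}
As long as $S>S_h$, one has $\dot I\geq\gamma(1-u)I-\gamma I=-\gamma uI$, hence $I\geq I_0e^{-\gamma\|u\|_1}$ and
\[
\dot S+\dot I=-\gamma I\leq-\gamma I_0e^{-\gamma\|u\|_1}.
\]
This cannot last forever because $S+I$ is positive, so $t_h$ is finite. Identity \eqref{identity} follows by integrating
\[
\frac{d}{dt}\big(S+I-S_h\log S\big)=-\gamma I+\gamma(1-u)I=-\gamma uI
\]
over $[0,t_h]$.
\end{proof}

As $I$ is non-increasing after $t_h$, the supremum in \eqref{pb} is a maximum. For $u=0$, the function $I$ is increasing on $[0,t_h]$, and goes from $I_0$ to $I_h$ by \eqref{identity}. Thus $I_h>I_0$ is the uncontrolled peak.

\begin{defi}[\cite{MR}]
For $\bar I\in[I_0,I_h]$, the NSN feedback of level $\bar I$ is
\[
\psi_{\bar I}(I,S):=\begin{cases}
1-\dfrac{S_h}{S} & \mbox{if } I=\bar I \mbox{ and } S>S_h,\\[2mm]
0 & \mbox{otherwise.}
\end{cases}
\]
\end{defi}

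As in \cite{MR}, the solution associated with this discontinuous feedback is the one made of the following three phases (the first two may have length zero).
\begin{enumerate}
\item With $u=0$, the prevalence increases until it equals $\bar I$, at a time $t_1$ such that $S(t_1)\geq S_h$.
\item With $u=1-S_h/S\in[0,1)$, system \eqref{model} becomes $\dot S=-\gamma I$, $\dot I=0$. So $I$ stays equal to $\bar I$, and $S$ reaches $S_h$ at time $t_h=t_1+(S(t_1)-S_h)/(\gamma\bar I)$.
\item With $u=0$ after $t_h$, the prevalence is non-increasing.
\end{enumerate}
We denote the resulting control by $u_{\bar I}$. It vanishes outside $[t_1,t_h]$, and $M(u_{\bar I})=\bar I$.

\section{Optimal strategy}
\label{secOpt}

The main result is Proposition 2 of \cite{MR} (where $\gamma$ is written $\beta S_h$). We set
\[
Q_{max}:=\frac{I_h-I_0}{\gamma I_0}.
\]

\begin{prop}
\label{main}
Under Assumption \ref{assum}, for any $Q\geq0$, the optimal value of problem \eqref{pb} is
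\[
\bar I:=\max\left(I_0,\frac{I_h}{1+\gamma Q}\right)=\begin{cases}
\dfrac{I_h}{1+\gamma Q}, & Q<Q_{max},\\[3mm]
I_0, & Q\geq Q_{max},
\end{cases}
\]
and the NSN feedback of level $\bar I$ is optimal.
\end{prop}

\begin{proof}
Bounding $I$ by its peak in \eqref{identity} gives, for any integrable control,
\begin{equation}
\label{ineq}
I_h\leq M(u)\big(1+\gamma\|u\|_1\big).
\end{equation}
Since also $M(u)\geq I_0$, every admissible control satisfies $M(u)\geq\bar I$.

The level $\bar I$ lies in $[I_0,I_h]$, and the control $u_{\bar I}$ has peak $\bar I$. It vanishes outside $[t_1,t_h]$, where $I=\bar I$, so \eqref{identity} reads
\begin{equation}
\label{cost}
I_h=\bar I\big(1+\gamma\|u_{\bar I}\|_1\big).
\end{equation}
As $I_h\leq\bar I(1+\gamma Q)$ by the definition of $\bar I$, we get $\|u_{\bar I}\|_1\leq Q$. Thus $u_{\bar I}$ is admissible and attains the lower bound.
\end{proof}

This completes the proof of the theorem of Molina and Rapaport. Formula \eqref{cost} holds for every level in $[I_0,I_h]$, which is their Proposition 1. The equality case of \eqref{ineq} gives a little more. Below, controls that agree almost everywhere are identified.

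\begin{coro}
\label{coro}
Under Assumption \ref{assum}, the following properties hold.
\begin{enumerate}
\item[i.] Problem \eqref{pb} has a unique optimal control if and only if $Q\leq Q_{max}$.
\item[ii.] Let $\bar I\in[I_0,I_h]$. Among the controls with $M(u)\leq\bar I$, the least value of $\|u\|_1$ is $(I_h-\bar I)/(\gamma\bar I)$, and only $u_{\bar I}$ attains it.
\end{enumerate}
\end{coro}

\begin{proof}
i. Let $Q\leq Q_{max}$ and let $u$ be optimal. Then $M(u)=\bar I$ and $I_h=\bar I(1+\gamma Q)$, so \eqref{identity} can be written
\[
\big(\bar I-I(t_h)\big)+\gamma\int_0^{t_h}u\,(\bar I-I)\,dt+\gamma\bar I\left(Q-\int_0^{t_h}u\,dt\right)=0.
\]
The three terms are non-negative, so they all vanish. By the third one, $u=0$ after $t_h$. By the second one, at almost every $t<t_h$ either $I<\bar I$, $u=0$ and $\dot I>0$, or $I$ is at its maximum $\bar I$ and $\dot I=0$. Hence $I$ is non-decreasing on $[0,t_h]$. By the first one, it reaches $\bar I$ at a first time $t_1\leq t_h$. Therefore $u=0$ on $[0,t_1)$, while on $[t_1,t_h]$ the equality $\dot I=0$ forces $u=1-S_h/S$. That is, $u=u_{\bar I}$.

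If $Q>Q_{max}$, the optimal control $u_{I_0}$ costs $Q_{max}$ by \eqref{cost}. The surplus can be spent in any way after $t_h$ without changing the peak.

ii. Take $Q=(I_h-\bar I)/(\gamma\bar I)\leq Q_{max}$, which equals $\|u_{\bar I}\|_1$ by \eqref{cost}. For this budget the optimal value is $\bar I$. Any control with $M(u)\leq\bar I$ and $\|u\|_1\leq Q$ is thus optimal, and equals $u_{\bar I}$ by i.
\end{proof}

Property ii.\ is the theorem of Miclo, Spiro and Weibull \cite{Miclo}, here for measurable controls that never raise the transmission rate above $\beta$ (their setting also allows such a rise, at no cost).

\section{Numerical illustration and discussion}
\label{secDisc}

Identity \eqref{identity} says that, before the immunity threshold, a unit of effort is worth an amount proportional to the current prevalence. This quantifies the warning against early interventions given in \cite{Morris,MR}. Suppose that an admissible control spends an amount $q$ of its budget at times when $I\leq\theta M(u)$, with $\theta\in[0,1]$. Then $\int_0^{t_h}uI\,dt\leq M(u)\,(Q-q+\theta q)$, and \eqref{identity} gives
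\[
M(u)\geq\frac{I_h}{1+\gamma\big(Q-(1-\theta)q\big)}.
\]
For the values used in \cite{MR}, namely $\beta=0.21$, $\gamma=0.07$, $I_0=1-S_0=10^{-6}$ and $Q=28$, one has $I_h\simeq0.3005$, and the optimal peak is $I_h/2.96\simeq0.1015$. A control that spends half of this budget while the prevalence is below a tenth of its peak has a peak of at least $I_h/2.078>0.144$, however the other half is used.

The proof relies on the form of the first integral of the SIR model. We do not claim that it replaces Green's Theorem for the more general planar systems of \cite{MR2}.

\end{document}
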